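\documentclass[12pt]{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{cite,amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\End}{\operatorname{End}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{\LARGE\bf Time Reversal and Control of Quantum Ensemble Systems by Finitely Many Pulses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a compact, continuous family of $n$-level quantum systems, possibly with drift, driven by one sequence of pulses taken from a fixed finite list. Neither small pulses nor inverse pulses are assumed. We prove that the family can be steered uniformly close to every null-homotopic target on $\mathrm{SU}(n)$ if and only if each subfamily of at most two members is approximately controllable. In that case every pulse can be undone on the whole family, with error $\epsilon$, by a number of pulses polylogarithmic in $1/\epsilon$. For smooth families on a $d$-dimensional cube whose members are also distinguishable to first order, targets of class $C^r$, with an integer $r>d/2$, require $\epsilon^{-d/r+o(1)}$ pulses in the worst case.
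\end{abstract}

\section{INTRODUCTION}

We study the ensemble of $n$-level systems
\begin{equation}\label{system}
 i\dot U(\theta,t)=H(\theta,u(t))\,U(\theta,t),\qquad U(\theta,0)=\I .
\end{equation}
The parameter $\theta$ ranges over a compact metric space $K$, and $H$ is Hermitian, traceless and continuous in $\theta$. The control takes finitely many values $u_1,\dots,u_m$ and switches only at multiples of a fixed time $\tau$. The reachable states are thus the products of the \emph{pulses}
\begin{equation}\label{pulses}
 g_j(\theta)=\exp\bigl(-i\tau H(\theta,u_j)\bigr).
\end{equation}
We ask when these products approximate, uniformly on $K$, every continuous target that topology allows.

Most known methods rely on two resources: controls of arbitrarily small amplitude or duration, and a way of undoing an evolution. Lie bracket arguments use both \cite{LK,BCR,ABS}. So does the Fourier design of Liang and Cheng \cite{LC} for $H=\omega(u\sigma_x+v\sigma_y)$, in which a weak signal $v$ rides on a carrier $u=\pm1$ whose sign is repeatedly reversed. They leave open the extension to drift, to $n$ levels and to several parameters. Adiabatic methods allow a drift, under spectral assumptions and with finely shaped controls \cite{RABS,LBS}. Composite pulse design uses freely adjustable phases \cite{LYC}. For a finite ensemble, undoing an evolution is free, because the state space is compact and the dynamics is recurrent. Controllability then reduces to a condition on pairs of members \cite{Dirr,BST}. A continuum has no such recurrence.

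Finite lists of pulses are the subject of the Solovay--Kitaev theorem \cite{DN}. For a single system, Bouland and Giurgic\u a-Tiron \cite{BG} removed the need for inverses, following work on refocusing \cite{SCHL}. The preprint \cite[Lemma~2]{FO} realizes controls without inverses, up to a change of frame, uniformly over a \emph{sufficiently small} neighbourhood of one universal list. Words that stay close to the identity on all inputs were constructed by Thom \cite{Thom}, and their analogue without inverses is the subject of \cite{PAL}.

We show that neither resource is needed, whatever the size and the dimension of $K$. If every subensemble with at most two members is approximately controllable, then so is the whole ensemble, and it can be run backwards at polylogarithmic cost. To our knowledge, this global statement is new.

The difficulty is to pass from two overlapping parts of $K$ to their union. Each step of control on one part causes an unwanted evolution $\gamma$ on the other. We prove that a suitable product of $N$ conjugates of $\gamma$ is close to a product of only $N^{1-c}$ pulses and inverse pulses. The $N$ steps of control that come with this product are therefore enough to cancel it. The short product is built with the Fourier design of \cite{LC} and with a quantitative null-homotopy.

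Section~\ref{sect:result} states and proves the results. Section~\ref{sect:examples} applies them to two families of two-level systems.

\section{MAIN RESULT}\label{sect:result}

Let $n\ge2$, $G=\mathrm{SU}(n)$, $\g=\mathfrak{su}(n)$ and $D=n^2-1$. Matrices carry the operator norm $\|\cdot\|$, and $\g$ also carries an invariant Euclidean norm $|\cdot|$. We write $[x,y]=xyx^{-1}y^{-1}$. The letter $C$ denotes constants that may change from line to line, and $0<\epsilon\le1/2$.

We allow any continuous pulses $g_1,\dots,g_m:K\to G$. A \emph{positive word} is a product of the $g_j$. A \emph{signed word} is a product of the $g_j^{\pm1}$. Only positive words correspond to controls.

\subsection{Fourier transform}

Put $X_0=i\operatorname{diag}(1,-1,0,\dots,0)$. Identify $\g$ with $\R^D$ through a basis $X_1,\dots,X_D$ of conjugates of $X_0$. A \emph{circuit} in $x\in\R^d$ is a product whose factors are constants in $G$ or \emph{carriers} $\exp(x_lY)$, with $Y\in\g$ and $\|Y\|\le1$. Its \emph{size} is the number of factors.

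We use Suzuki's formulas \cite{Suzuki,Childs} in the following form. Let $\delta>0$, and let $Y_1,\dots,Y_M\in\g$ satisfy $\sum\|Y_l\|\le A$. Then $\exp(\sum Y_l)$ is within $\epsilon$ of a product of at most $C_\delta(1+A)^{1+\delta}\epsilon^{-\delta}$ \emph{sweeps} $\prod_l e^{tY_l}$, each taken in increasing or decreasing order. The orders and the times $|t|\le1$ depend only on $A,\delta,\epsilon$.

The next lemma is the design of \cite{LC}, in several variables and to high order.

\begin{lemma}\label{lem:fourier}
Let $\delta>0$, and let $\xi:\R^d\to\g$ have a fixed period in each variable. Then $e^\xi$ is uniformly within $\epsilon$ of a circuit of size at most
\begin{itemize}
\item[(a)] $CB^d(1+A)^{1+\delta}\epsilon^{-\delta}$, if $\xi$ is a trigonometric polynomial of degree at most $B\ge1$ whose coefficients have total norm at most $A$;
\item[(b)] $C\epsilon^{-d/r-\delta}$, if $\xi$ lies in a fixed bounded subset of $C^r$, for an integer $r>d/2$.
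\end{itemize}
\end{lemma}

\begin{proof}
We may take the period to be $2\pi$. Each $X_l$ lies in a copy of $\mathfrak{su}(2)$. Hence there is $Z_l\in\g$ such that $\Ad e^{\varphi Z_l}$ rotates a plane containing $X_l$ by the angle $\varphi$. Identify this plane with $\mathbb C$, so that $X_l=1$. A real polynomial $f=\sum f_\alpha e^{i\alpha\cdot x}$ then satisfies
\[
 f(x)X_l=\sum_\alpha\Ad\bigl(e^{(\alpha\cdot x)Z_l}\bigr)f_\alpha .
\]
Apply Suzuki's formula to these terms, ordered lexicographically in $(l,\alpha)$. Within a sweep the conjugating factors telescope, leaving a circuit of size $O(B^d)$. This proves (a).

For (b), approximate $\xi$ by its de la Vall\'ee Poussin mean of degree $B=C\epsilon^{-1/r}$. Since $r>d/2$, the Cauchy--Schwarz inequality bounds $A$.
\end{proof}

\subsection{Statement}

Our hypothesis is approximate controllability of members and of pairs:
\begin{itemize}
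\item[(P)] For each $\theta$, the elements $g_j(\theta)$ generate a dense subgroup of $G$. For $\theta\ne\theta'$, the pairs $(g_j(\theta),g_j(\theta'))$ generate a dense subgroup of $G\times G$.
\end{itemize}
A continuous map $K\to G$ is \emph{null-homotopic} if it is homotopic to the constant $\I$. The pulses \eqref{pulses} always are. Uniform limits of their products are then null-homotopic too, so no other targets can be approached.

\begin{theorem}[Main result]\label{thm:main}
Let $K$ be a compact metric space, and let $g_1,\dots,g_m:K\to G$ be null-homotopic. Every null-homotopic map $K\to G$ is a uniform limit of positive words if and only if \textup{(P)} holds.

Under \textup{(P)}, each $g_j^{-1}$ is uniformly within $\epsilon$ of a positive word of length at most $C\log^{b}(1/\epsilon)$. The exponent $b$ depends only on $n$, and $C$ depends on the ensemble.
\end{theorem}

\begin{theorem}[Number of pulses]\label{thm:length}
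Let $K=[0,1]^d$, and let the $g_j$ be $C^\infty$ and satisfy \textup{(P)}. Assume also:
\begin{itemize}
\item[\textup{(I)}] there are no $\theta\in K$, $e\in\R^d\setminus\{0\}$ and $Y\in\g$ with $\partial_eg_j(\theta)=Yg_j(\theta)-g_j(\theta)Y$ for all $j$.
\end{itemize}
Fix $M>0$ and an integer $r>d/2$. Consider the targets $F\in C^r(K,G)$ whose derivatives of orders $1,\dots,r$ are bounded by $M$. Let $L(\epsilon)$ be the least $L$ such that each of them is uniformly within $\epsilon$ of a positive word of length at most $L$. Then, for every $\delta>0$ and all small $\epsilon$,
\[
 C^{-1}\epsilon^{-d/r}\le L(\epsilon)\le C_\delta\,\epsilon^{-d/r-\delta}.
\]
\end{theorem}

\begin{corollary}\label{cor:lie}
Suppose that $\tau\|H(\theta,u_j)\|<1/8$ for all $\theta$ and $j$. System~\eqref{system} approaches every null-homotopic target uniformly if and only if the $iH(\theta,u_j)$ generate the Lie algebra $\g$ for each $\theta$, and the pairs $(iH(\theta,u_j),iH(\theta',u_j))$ generate $\g\oplus\g$ for $\theta\ne\theta'$.
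\end{corollary}

\begin{remark}\label{rem:degree}
The homotopy assumption on the pulses cannot be dropped. On $K=\mathrm{SU}(2)=S^3$, take null-homotopic maps $f_j$ satisfying \textup{(P)}, and use the pulses $\theta$ and $f_j(\theta)\theta$. Condition \textup{(P)} still holds. A positive word of length $L$ has degree $L$, so no null-homotopic target other than $\I$ can be approached.
\end{remark}

The proof has four parts: approximation by signed words, time reversal near a point, compression of long words, and gluing. Until the proof of Theorem~\ref{thm:main}, we assume (P) and that the pulses are null-homotopic.

\subsection{Signed words}

We start from two classical facts about unitary matrices. The first is
\begin{equation}\label{eq:comm}
 \|[x,y]-\I\|\le2\|x-\I\|\,\|y-\I\|.
\end{equation}
The second goes back to Frobenius.

\begin{lemma}\label{lem:frob}
Let $u,v_0$ be non-commuting unitary matrices within $1/4$ of $\I$, and put $v_{k+1}=[u,v_k]$. Then $v_k\to\I$, and no $v_k$ commutes with $u$.
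\end{lemma}

\begin{proof}
By \eqref{eq:comm}, $\|v_k-\I\|\le2^{-k-2}$. If $u$ commutes with $v_{k+1}$, it commutes with $v_kuv_k^{-1}$. Corresponding spectral projections of $u$ and $v_kuv_k^{-1}$ then commute and are at distance less than $1$, so they coincide. Hence $u$ commutes with $v_k$.
\end{proof}

\begin{proposition}\label{prop:signed}
Every null-homotopic map $K\to G$ is a uniform limit of signed words.
\end{proposition}

\begin{proof}
Let $\Gamma$ be the group of signed words. Let $R$ be the $\Z$-span of $\Ad\Gamma$, and $\mathcal A$ its closed real span in $C(K,\End\g)$.

\emph{Step 1: $\mathcal A=C(K,\End\g)$.} Consider the operator that averages $T$ and its $2m$ conjugates by the $\Ad g_j^{\pm1}$. It preserves $\mathcal A$. At each $\theta$ it is self-adjoint with spectrum in $(-1,1]$. It fixes only scalars, because $\Ad$ is absolutely irreducible. By compactness its powers converge uniformly to $T\mapsto\tr T/D$.

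So $\mathcal A$ contains the scalar functions $\tr\Ad w$, $w\in\Gamma$. They separate points by (P), so $\mathcal A$ contains $C(K,\R)$. By Burnside's theorem, $\Ad\Gamma$ spans $\End\g$ at each point. A partition of unity completes the step.

\emph{Step 2: for any $\theta_0$ and $\eta>0$, some $h\in\Gamma$ is uniformly within $\eta$ of $\I$ and noncentral at $\theta_0$.} This is in the spirit of \cite{Thom} and \cite[Lemma~6.2]{PAL}.

Given $\theta_1$, use (P) to find words $u,v_0$ that are within $1/5$ of $\I$ at $\theta_0$ and $\theta_1$ and do not commute at $\theta_0$. The words $v_k$ tend to $\I$ uniformly on a neighbourhood of $\theta_1$ and are noncentral at $\theta_0$. Cover $K$ by $J$ such neighbourhoods. We obtain words $w_1,\dots,w_J$, noncentral at $\theta_0$, with $\min_l\|w_l(\theta)-\I\|<4^{-J}\eta$ for every $\theta$.

Put $h_1=w_1$ and $h_{l+1}=[h_l,c_lw_{l+1}c_l^{-1}]$. Since $\Ad G$ is simple, we can choose $c_l\in\Gamma$ so that $h_{l+1}(\theta_0)$ is noncentral. By \eqref{eq:comm}, $h=h_J$ works.

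\emph{Step 3: approximate halving.} The conjugates of such an $h$ have no common nonzero fixed vector in $\g$ at $\theta_0$. By compactness, there are finitely many words $h_l$ near $\I$ with no such vector at any point. For large $s$, the element
\[
 P=\sum_l\bigl(2-\Ad h_l-\Ad h_l^{-1}\bigr)^s\in R
\]
is symmetric, with spectrum in a compact subset of $(0,1)$.

The polynomial $\phi(x)=2x(1-x)$ satisfies $1-2\phi(x)=(1-2x)^2$. So the iterate $\phi^l(P)$ is within $\lambda^{2^l}$ of $1/2$ for some $\lambda<1$, and it is a sum of at most $C^{2^l}$ terms $\pm\Ad w$. Hence for each $k\ge2$ there is a sum $r_k=\sum\pm\Ad w_l$ of at most $k^C$ terms with $\|r_k-1/2\|\le k^{-2}$.

\emph{Step 4: one-parameter groups.} Fix $\theta_0$ and a large $k_0$. Step 2 gives $e^{\xi_{k_0}}\in\Gamma$ with $|\xi_{k_0}|\le2^{-k_0}$ and $\xi_{k_0}(\theta_0)\ne0$. Using the terms of $r_k$, define
\[
 e^{\xi_{k+1}}=\prod_l w_le^{\pm\xi_k}w_l^{-1}\in\Gamma.
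\]
As long as $|\xi_k|\le2^{1-k}$, we have pointwise
\[
 |2\xi_{k+1}-\xi_k|\le\bigl(2k^{-2}+Ck^{C}|\xi_k|\bigr)|\xi_k|\le3k^{-2}|\xi_k|.
\]
For large $k_0$ the bound $|\xi_k|\le2^{1-k}$ therefore persists, and $2^k\xi_k$ converges uniformly to some $\xi$ with $\xi(\theta_0)\ne0$. Taking powers shows that $e^{t\xi}\in\overline\Gamma$ for all real $t$.

By Trotter's formula, the set of all $\xi\in C(K,\g)$ with $e^{\R\xi}\subset\overline\Gamma$ is a closed vector space. It is invariant under $\Ad\Gamma$, hence under $\mathcal A$, and it vanishes at no point. By Step 1 it is all of $C(K,\g)$. Finally, every null-homotopic map is a finite product of exponentials.
\end{proof}

\subsection{Local time reversal}

This subsection combines the self-correcting word of \cite{BG} with Kazhdan's averaging of approximate representations \cite{Kazhdan}. A closely related correction up to a change of frame appears in \cite{FO}. We prove the version we need.

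Let $\mathsf X,\mathsf Z,\mathsf F$ be the shift, clock and Fourier matrices, scaled to determinant one. Let $\mathsf W$ be the group generated by $\mathsf X$, $\mathsf Z$ and the centre of $G$. It is normalized by $\mathsf F$, and
\begin{equation}\label{eq:design}
 \sum_{V\in\mathsf W}\Ad V=0\quad\text{on }\g.
\end{equation}
Let $\zeta=\exp(2\pi i/n^6)$. Let $\mathsf P_j$ be the diagonal matrix with $\zeta$ in place $j$ and $1$ elsewhere, again scaled to determinant one. Let $\mathsf M$ be the finite group generated by $\mathsf W$ and the $\mathsf P_j$. The orders of $\mathsf W$ and $\mathsf M$ are powers of $n$. Put $\mathsf D=\mathsf M\cup\{\mathsf F,\mathsf F^{-1}\}$.

\begin{lemma}\label{lem:ring}
The ring $R_0$ generated by $\Ad\mathsf D$ contains $1/n$, and $\mathsf D$ generates a dense subgroup of $G$.
\end{lemma}

\begin{proof}
For $j\ne l$, let $\pi_{jl}$ be the projection of $\g$ that keeps only the entries $(j,l)$ and $(l,j)$. Identify its range with $\mathbb C$ through the entry $(j,l)$. There $\Ad\mathsf P_j$ acts as multiplication by $\zeta$. We have
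\[
 (2-\Ad\mathsf P_j-\Ad\mathsf P_j^{-1})(2-\Ad\mathsf P_l-\Ad\mathsf P_l^{-1})=|1-\zeta|^4\pi_{jl}.
\]
So $R_0$ contains $T=|1-\zeta|^8\pi_{jl}(\Ad\mathsf F)\pi_{jl}$, which acts as $z\mapsto|1-\zeta|^8(\zeta^az-\bar z)/n$ for some integer $a$.

The set $\{z\in\mathbb C:z\pi_{jl}\in R_0\}$ is a $\Z[\zeta]$-module closed under products. The element $T-\zeta T\zeta$ shows that it contains $\nu/n$, where $\nu=|1-\zeta|^8(1-\zeta^2)$.

Moreover, $\nu^2$ divides $n$ in $\Z[\zeta]$. If $n$ is not a prime power, then $\nu$ is a unit. If $n$ is a power of a prime $p$, then $\nu^2$ divides $(1-\zeta)^{20}$. This divides $p$, because Euler's function satisfies $\varphi(n^6)\ge32$. The set therefore contains $(\nu/n)^2(n/\nu^2)=1/n$.

It follows that $\Pi=\sum_{j<l}\pi_{jl}$ and its conjugate $\Pi'$ by $\Ad\mathsf F$ lie in $nR_0$. Traceless circulant matrices have zero diagonal, so $(1-\Pi)(1-\Pi')=0$. Thus $1=\Pi+\Pi'-\Pi\Pi'\in nR_0$.

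In particular, $R_0$ is not a finitely generated $\Z$-module, so $\mathsf D$ generates an infinite group. The Lie algebra $\mathfrak h$ of its closure is nonzero and $R_0$-invariant. By the last identity, $\Pi\mathfrak h\ne0$. So $\mathfrak h$ contains the range of some $\pi_{jl}$, and hence the diagonal matrix $i(E_{jj}-E_{ll})$. The conjugate of this matrix by $\mathsf F$ has nonzero entries in all positions $(s+1,s)$. So $\mathfrak h$ contains the ranges of all $\pi_{s+1,s}$, and these generate $\g$.
\end{proof}

\begin{lemma}\label{lem:purify}
There are $\delta_0>0$ and $b$, depending only on $n$, with the following properties. Suppose that $g,\bar g,u_a\in G$ satisfy $\|g\bar g-\I\|\le\delta_0$ and $\|u_a-a\|\le\delta_0$ for $a\in\mathsf D$.
\begin{itemize}
\item[(a)] There is $S\in G$ near $\I$, depending analytically on $u=(u_a)$, such that each $SaS^{-1}$ is within $\epsilon$ of a positive word in $u$.
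\item[(b)] The element $g^{-1}$ is within $\epsilon$ of a positive word in $g,\bar g,u$.
\end{itemize}
These words have length $O(\log^b(1/\epsilon))$ and do not depend on the values of $g,\bar g,u$.
\end{lemma}

\begin{proof}
Suppose that the errors are at most $\delta$. We reduce them to $O(\delta^2)$ with words of bounded length.

Consider $J(x,z)=(xz^n)^{n-1}x\,(zx^n)^{n-1}z$ \cite{BG}. Since $\mathsf X^n=\mathsf Z^n=\pm\I$, we have $J(\mathsf X,\mathsf Z)=\I$ and $J(x,\mathsf Z)=\pm(x^n\mathsf Z)^n$. The first-order error of $x^n$ at $x=\mathsf X$ is a traceless circulant, so its conjugates by the powers of $\mathsf Z$ sum to zero. The derivative in $z$ vanishes in the same way. Hence
\[
 J(g\bar gu_{\mathsf X},u_{\mathsf Z})=\I+O(\delta^2).
\]
Deleting the first letter $g$ leaves a positive word equal to $g^{-1}+O(\delta^2)$. This applies also to $g=u_a$ and $\bar g=u_{a^{-1}}$. We may therefore use signed words in $u$ for the rest of the step.

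Suppose that a word $\varrho$ equals $e^\xi$ with $\xi=O(\delta)$, and let $r=\sum\pm\Ad w_l\in R_0$. Then
\[
 \varrho^{(r)}:=\prod_l w_l(u)\varrho^{\pm1}w_l(u)^{-1}=e^{r\xi}+O(\delta^2).
\]
By Lemma~\ref{lem:ring}, we may take $r=1/|\mathsf M|$ or $r=1/|\mathsf W|$.

Write $u_a=e^{\xi_a}a$, and let $v$ be the mean of $\xi_a$ over $\mathsf M$. For $a,c\in\mathsf M$, the logarithm of $u_{ac}u_c^{-1}u_a^{-1}$ is $\xi_{ac}-(\Ad a)\xi_c-\xi_a+O(\delta^2)$. Therefore
\[
 u'_a:=\Bigl(\prod_{c\in\mathsf M}\bigl(u_{ac}u_c^{-1}u_a^{-1}\bigr)^{(1/|\mathsf M|)}\Bigr)u_a=e^vae^{-v}+O(\delta^2).
\]
For $f=\mathsf F^{\pm1}$, write $u_f=e^ve^\phi fe^{-v}$. For $c\in\mathsf W$ and $c'=fcf^{-1}$, the logarithm of $u'_{c'}u_f(u'_c)^{-1}u_f^{-1}$ is $(\Ad c')\phi-\phi+O(\delta^2)$. By \eqref{eq:design}, its mean over $c$ is $-\phi+O(\delta^2)$. The same construction thus gives $u'_f=e^vfe^{-v}+O(\delta^2)$.

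Words commute with conjugation, so the step can be iterated. For small $\delta_0$, $k$ steps give error $O(2^{-2^k})$ and length $C^k$. The products of the frames $e^v$ converge to some $S$ at the same rate.

The same estimates hold for $u_a\in\mathrm{SL}_n(\mathbb C)$. So $SaS^{-1}$ is a uniform limit of holomorphic functions of $u$. The map $S\mapsto(SaS^{-1})_a$ embeds a neighbourhood of $\I$, so $S$ is analytic in $u$.
\end{proof}

By Proposition~\ref{prop:signed}, fix signed words $u_a$ that are uniformly within $\delta_0/2$ of the constants $a\in\mathsf D$. Call a compact set $E\subset K$ \emph{reversible} if each $g_j^{-1}$ is within $\epsilon$ on $E$ of a positive word of length $O(\log^b(1/\epsilon))$.

\begin{lemma}\label{lem:local}
There is $\epsilon_0>0$ such that $E$ is reversible as soon as each $g_j^{-1}$ is within $\epsilon_0$ on $E$ of some positive word. Every point has a reversible neighbourhood.
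\end{lemma}

\begin{proof}
Substitute these positive words for the inverses in the $u_a$, and apply Lemma~\ref{lem:purify}(b) at each point of $E$. At a single point, $g_j^{-1}$ is a limit of positive powers of $g_j$, so continuity gives the second assertion.
\end{proof}

Let $S(\theta)$ be the frame given by Lemma~\ref{lem:purify}(a) for $u(\theta)$. Replacing each $g_j$ by $S^{-1}g_jS$ changes neither our hypotheses nor the reversible sets. \emph{We make this replacement from now on.}

By the Solovay--Kitaev theorem \cite{DN}, every element of $G$ is within $\epsilon$ of a word in $\mathsf D$ of length polylogarithmic in $1/\epsilon$. So every constant map is now uniformly within $\epsilon$ of a signed word of polylogarithmic length.

\begin{lemma}\label{lem:smooth}
Let $f:(\Ad G)^s\to\g$ range over a bounded subset of $C^\infty$, and let $w_1,\dots,w_s$ be signed words of length at most $L\ge1$. For every $\delta>0$, the map $\exp f(\Ad w_1,\dots,\Ad w_s)$ is uniformly within $\epsilon$ of a signed word of length at most $C_\delta L\epsilon^{-\delta}$.
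\end{lemma}

\begin{proof}
Extend $f$ to a smooth periodic function of the matrix entries. By Lemma~\ref{lem:fourier}(b) with large $r$, it suffices to treat the carriers $\exp(\langle Z',(\Ad w)Z\rangle Y)$, where $w$ is one of the $w_l$.

Finitely many operators $\Ad V$ span $\End\g$. So $\langle Z',(\Ad w)Z\rangle Y$ is a linear combination of the $\Ad(Vw)Z$ with bounded constant coefficients. The exponentials of these terms have the form $Vwe^{tZ}w^{-1}V^{-1}$. Apply Suzuki's formula and approximate the constants.
\end{proof}

\subsection{Compression of long words}

The following proposition is the central step.

\begin{proposition}\label{prop:compress}
There are $c>0$, a sequence of integers $N\to\infty$, and maps
\[
 \Psi_N(x)=\prod_{l=1}^NV_lxV_l^{-1},\qquad V_l\in\mathsf W,
\]
with the following property. If $\gamma_N$ are signed words of length $N^{o(1)}$, then $\Psi_N(\gamma_N)$ is uniformly within $o(1)$ of a signed word of length $O(N^{1-c})$.
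\end{proposition}

We need three lemmas. The first reduces everything to exponentials.

\begin{lemma}\label{lem:fragment}
There are $\rho>0$ and smooth maps $\kappa_j,\kappa_j':(\Ad G)^2\to\g$, $1\le j\le J$, with the following property. Suppose that $\Theta:G\to G$ depends only on $\Ad x$. If $\|z-\I\|\le\rho$, then
\[
 \Theta(x)^{-1}\Theta(xz)=\prod_{j=1}^J\Theta(e^{\kappa_j})^{-1}\Theta(e^{\kappa'_j}),
\]
where $\kappa_j$ and $\kappa_j'$ are evaluated at $(\Ad x,\Ad z)$.
\end{lemma}

\begin{proof}
The traceless parts of local branches of the logarithm give a finite open cover $(O_j)$ of $\Ad G$ and smooth maps $\lambda_j:\Ad G\to\g$ such that $\Ad\exp\lambda_j$ is the identity on $O_j$. Let $(\chi_j)$ be a partition of unity with compact supports in the $O_j$.

For small $\rho$, $\log z$ is a smooth function of $\Ad z$. Put
\[
 x_j=x\exp\bigl((\chi_1+\dots+\chi_j)(\Ad x)\log z\bigr),
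\]
and let $\kappa_j=\lambda_j(\Ad x_{j-1})$ and $\kappa_j'=\lambda_j(\Ad x_j)$. The $j$th factor equals $\Theta(x_{j-1})^{-1}\Theta(x_j)$. Indeed, if $\chi_j(\Ad x)=0$, both expressions equal $\I$. Otherwise $\Ad x_{j-1}$ and $\Ad x_j$ lie in $O_j$, provided that $\rho$ is small. The product telescopes.
\end{proof}

The second lemma follows the method of \cite{CDMW}; see also \cite{Manin}. What matters is that its exponent is less than $2$.

\begin{lemma}\label{lem:homotopy}
Let $y$ be a smooth $L$-Lipschitz map from a fixed cube to $G$, with $L\ge1$. There is a homotopy $h$ from $\I$ to $y$ that is $C$-Lipschitz in time and $CL^{3/2}$-Lipschitz in space.
\end{lemma}

\begin{proof}
Subdivide the cube into cells of side comparable to $L^{-3/2}$. We define $h$ on $e\times[0,1]$ by induction on the dimension of the cell $e$. We keep its Lipschitz constant bounded when $e$ is rescaled to unit size. Over vertices, use shortest paths.

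Suppose that $h$ is defined over the cells of dimension less than $j$, where $j\ge1$. The obstruction to extending it is a $j$-cocycle with values in $\pi_j(G)$. The cube is contractible, so this cocycle is a coboundary $\mathrm da$. We claim that $a$ can be chosen with values in a finite set independent of $y$ and $L$.

This is clear if $\pi_j(G)$ is finite. Otherwise, by the Cartan--Serre theorem, $j\in\{3,5,\dots,2n-1\}$ and $\pi_j(G)$ is the sum of $\Z$ and a finite group. The projection onto $\Z$ is given by integrating a closed form $\omega$. By the Poincar\'e lemma, $y^*\omega=d\beta$ with $|\beta|\le CL^j$.

Let $a_0$ be the $\Z$-component of $a$. Stokes' theorem gives $\mathrm da_0=\mathrm da_1$, where, with suitable orientations,
\[
 a_1(e)=\int_e\beta+\int_{e\times[0,1]}h^*\omega\qquad(\dim e=j-1).
\]
This real cochain is bounded, because $L^jL^{-3(j-1)/2}\le1$ for $j\ge3$. Write $a_0-a_1=\mathrm dv$ with a real cochain $v$. Replace $a_0$ by
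\[
 a_0-\mathrm d\lfloor v\rfloor=a_1+\mathrm d(v-\lfloor v\rfloor),
\]
which is integral and bounded. This proves the claim.

Now multiply $h$ on each $e\times[0,1]$ by a fixed representative of $-a(e)$ that equals $\I$ on the boundary. The obstruction vanishes, and the Lipschitz constants stay bounded. Null-homotopic maps $S^j\to G$ with bounded Lipschitz constant extend to the ball with bounded Lipschitz constant: by the Arzel\`a--Ascoli theorem, each is uniformly close to one of finitely many such maps. This completes the induction.
\end{proof}

For the third lemma, fix a cube $\mathcal B\subset\R^D=\g$ that contains the ranges of all $\kappa_j,\kappa_j'$. Fix a larger concentric cube $\mathcal B'$. All objects below depend on an integer $k\to\infty$, and all numerical parameters are bounded by a fixed power of $k$.

We write $\cost(F)\lesssim M$ if, for all $A,\delta>0$ and all large $k$, the map $F$ is within $k^{-A}$ on $\mathcal B$ of a circuit of size at most $Mk^\delta$. For $1\le\Lambda\le Q$, we write $f\in\mathcal S(\Lambda,Q)$ if
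\[
 |f|\le C,\qquad|\partial^\alpha f|\le C_\alpha\Lambda Q^{|\alpha|-1}\quad(|\alpha|\ge1)
\]
on $\mathcal B'$, with constants independent of $k$. This class is stable under composition with fixed smooth maps. The estimates below are uniform once these constants are fixed, so costs can be added over polynomially many factors.

Given $\xi\in\mathcal S(Q,Q)$, cut it off outside $\mathcal B$, periodize it, and truncate its Fourier series at degree $Qk^\delta$. Lemma~\ref{lem:fourier}(a) gives
\begin{equation}\label{eq:crude}
 \cost(e^\xi)\lesssim Q^{2D}.
\end{equation}
The next lemma says that a long evolution pays a price of this kind only once.

\begin{lemma}\label{lem:fast}
There is an integer $C_0=C_0(n)$ such that, for $\g$-valued $\xi\in\mathcal S(\Lambda,Q)$ and real $t$,
\[
 \cost(e^{t\xi})\lesssim|t|\Lambda+Q^{C_0}.
\]
\end{lemma}

\begin{proof}
Choose $Y_0$ conjugate to $\frac\pi2X_0$ with $(\Ad e^{Y_0})X_0=-X_0$. As in \cite{Barrington}, a commutator acts as a switch. If $f$ and $s$ are real functions and $s\in\{0,1\}$ wherever $f\ne0$, then
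\begin{equation}\label{eq:switch}
 e^{sfX_0}=\bigl[e^{fX_0/2},e^{sY_0}\bigr].
\end{equation}

\emph{Step 1: a fixed direction.} We show that, for real $f\in\mathcal S(\Lambda,Q)$ and $\|Y\|\le1$,
\begin{equation}\label{eq:scalar}
 \cost(e^{tfY})\lesssim|t|\Lambda+Q^{2D}.
\end{equation}
By diagonalizing $Y$, we reduce to $Y=X_0$. Fix $A$ and $\delta$, and cut $f$ off outside $\mathcal B$. Expand it in compactly supported $C^r$ wavelets with $r$ vanishing moments \cite{Daubechies}, where $r$ is large. The coefficients of the terms $\phi(2^jx-l)$, $j\ge0$, are at most
\[
 C\min\bigl(\Lambda2^{-j},(Q2^{-j})^r\bigr).
\]
So the levels with $2^j>Qk^\delta$ can be discarded.

Split the translations $l$ into residue classes within which the supports are well separated. Expand the coefficients in binary, keeping $O(\log k)$ digits. Group the terms by level, wavelet, residue class, sign and digit. To the required accuracy, $f$ becomes a sum of $O(\log^2k)$ functions
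\[
 \lambda\,s(x)\Phi(2^jx),\qquad|\lambda|\le C\Lambda2^{-j}.
\]
Here $\Phi$ is one of finitely many periodic $C^r$ functions. The function $s\in\mathcal S(2^j,2^j)$ takes only the values $0$ and $1$ on the support of $\Phi(2^j\cdot)$.

The exponentials of these terms commute. Apply \eqref{eq:switch} to each. The switch $e^{sY_0}$ is covered by \eqref{eq:crude}. The other factor is the $\lceil|t\lambda|\rceil$th power of $\exp(\mu\Phi(2^jx)X_0)$ for some $|\mu|\le1$. For large $r$, Lemma~\ref{lem:fourier}(b) approximates the latter map by a circuit of size $2^jk^\delta$. Its power thus has size at most $C(|t|\Lambda+2^j)k^\delta$. Since $\delta$ is arbitrary, \eqref{eq:scalar} follows.

\emph{Step 2: the region where $\xi$ is small.} After rescaling $t$, assume that $\xi$ takes values in $[-1,1]^D$. Fix $\chi\in C_c^\infty((-2,2)^D)$ equal to $1$ on $[-1,1]^D$. For $h\in C_c^\infty((-2,2)^D)$, let $h^\sharp$ be its periodization with period $20$. Then
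\[
 h(8v)=\chi(v)h^\sharp(8v),
\]
and $\chi(v)\in\{0,1\}$ wherever $h^\sharp(8v)\ne0$.

Take $v=8^{j-1}\xi$ and apply \eqref{eq:switch}. This builds $\exp(h(8^j\xi)X_0)$ from two periodic factors and two factors $\exp(\pm\chi(8^{j-1}\xi)Y_0)$. Each periodic factor is approximated by a circuit of size $k^{o(1)}$ in the variable $8^j\xi$. By \eqref{eq:scalar}, each of its carriers has cost $\lesssim8^j\Lambda+Q^{2D}$.

The other two factors are of the original form, up to conjugation by a constant, with $j-1$ in place of $j$. For $j=0$ they are constant. Summing the recursion gives
\[
 \cost\bigl(\exp(h(8^j\xi)X_0)\bigr)\lesssim8^j\Lambda+2^jQ^{2D}.
\]
Let $q$ be the least power of $8$ with $q\ge Q^{3D}$. For $8^j=q$, the bound is $\lesssim q\Lambda$.

Apply this to multiples of $h(v)=\chi(v)v_l$, and combine the $D$ coordinates by Suzuki's formula. For $|\mu|\le1$, the map $\exp(\mu\chi(q\xi)q\xi)$ then has cost $\lesssim q\Lambda$. Taking powers, we obtain
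\begin{equation}\label{eq:small}
 \cost\bigl(\exp(t\chi(q\xi)\xi)\bigr)\lesssim|t|\Lambda+q\Lambda.
\end{equation}

\emph{Step 3: the remaining region.} We prove the lemma for $\xi$ with values in a coordinate block $\mathfrak{su}(\ell)\subset\g$, by induction on $\ell$. The case $\ell=1$ is trivial.

Every point of the unit sphere of $\mathfrak{su}(\ell)$ has at least two distinct eigenvalues. So the sphere has a finite smooth partition of unity $(\chi_j)$ with the following property. There are constants $T_j\in\mathrm{SU}(\ell)$ and smooth $\mathfrak{su}(\ell)$-valued maps $\eta_j$ on the sphere such that $\Ad(T_je^{\eta_j(v)})v$ is block diagonal on the support of $\chi_j$, with two nonempty blocks of fixed sizes.

Extend $\chi_j$ and $\eta_j$ homogeneously of degree zero, and put
\[
 \tilde\eta_j(v)=(1-\chi(2v))\eta_j(v),\qquad
 \Xi_j(v)=(1-\chi(v))\chi_j(v)\Ad\bigl(T_je^{\tilde\eta_j(v)}\bigr)v.
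\]
These maps are smooth, their derivatives of positive order are bounded, and $\Xi_j$ is block diagonal. By the chain rule,
\[
 \tilde\eta_j(q\xi)\in\mathcal S(qQ,qQ),\qquad q^{-1}\Xi_j(q\xi)\in\mathcal S(\Lambda,qQ).
\]
We have
\[
 \xi=\chi(q\xi)\xi+\sum_j\Ad\bigl(T_je^{\tilde\eta_j(q\xi)}\bigr)^{-1}q^{-1}\Xi_j(q\xi).
\]
All terms are scalar multiples of $\xi$, so they commute. The first is covered by \eqref{eq:small}, and the conjugating maps by \eqref{eq:crude}. Each $q^{-1}\Xi_j(q\xi)$ is a sum of three commuting terms. Two lie in smaller blocks, and the third has a fixed diagonal direction. The induction hypothesis and \eqref{eq:scalar} apply to them, with $qQ\le8Q^{3D+1}$ in place of $Q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compress}]
We first reduce the Lipschitz constant by random decoupling \cite{VK}. Choose $V_1,\dots,V_k$ independently and uniformly in $\mathsf W$, and put $\psi_j(x)=\prod_{l\le j}V_lxV_l^{-1}$. The right-trivialized differential of $\psi_k$ at $x$ is
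\[
 \sum_{l=1}^k\Ad\bigl(\psi_{l-1}(x)V_l\bigr).
\]
By \eqref{eq:design}, this is a sum of bounded martingale differences. It is also $Ck^2$-Lipschitz in $x$. Apply Azuma's inequality on a $k^{-2}$-net of $G$, which has polynomially many points. For some choice of the $V_l$, the map $\psi_k$ is then $C\sqrt{k\log k}$-Lipschitz. Fix this choice.

Put $y(v)=\psi_k(e^v)$, $\Lambda=k^{9/10}$ and $Q=k^2$. For large $k$, the map $y$ is $k^{3/5}$-Lipschitz. Also $|\partial^\alpha y|\le C_\alpha k^{|\alpha|}$, so $y\in\mathcal S(\Lambda,Q)$.

Apply Lemma~\ref{lem:homotopy} on a cube larger than $\mathcal B'$. Sample the homotopy at boundedly many times. Mollify the intermediate maps at a small multiple of the scale $1/\Lambda$, and project them back to $G$. We obtain boundedly many maps
\[
 \I=y_0,\ y_1,\ \dots,\ y_s=y\quad\text{in }\mathcal S(\Lambda,Q),\qquad\|y_{l-1}^{-1}y_l-\I\|\le\rho.
\]

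Now set
\[
 p=nQ^{C_0},\qquad N=kp,\qquad\Psi_N(x)=\psi_k(x)^p.
\]
Since $n$ divides $p$, Lemma~\ref{lem:fragment} applies to $\Theta(x)=x^p$. It writes $y^p$ as a product of boundedly many maps $e^{p\xi}$ with $\xi\in\mathcal S(\Lambda,Q)$. By Lemma~\ref{lem:fast},
\[
 \cost(\Psi_N\circ\exp)\lesssim p\Lambda=Nk^{-1/10}.
\]
So for some $c>0$, the map $\Psi_N\circ\exp$ is within $1/N$ on $\mathcal B$ of a circuit of size $N^{1-2c}$.

It remains to pass from the cube to $K$. Sample a null-homotopy of $g_j$, and approximate the intermediate maps by Proposition~\ref{prop:signed}. Taking successive quotients shows that
\begin{equation}\label{eq:pieces}
 \text{each $g_j$ is exactly a product of signed words within $\rho$ of $\I$.}
\end{equation}
Hence $\gamma_N$ is a product of $N^{o(1)}$ such words. Apply Lemma~\ref{lem:fragment} again, now with $\Theta=\Psi_N$, and use $\Psi_N(\I)=\I$. This writes $\Psi_N(\gamma_N)$ as a product of $N^{o(1)}$ factors $\Psi_N(e^\kappa)^{\pm1}$. Each $\kappa$ is one of the maps $\kappa_j,\kappa_j'$, evaluated at two words of length $N^{o(1)}$.

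Replace each factor by the circuit above. By Lemma~\ref{lem:smooth}, each factor of these circuits is within $N^{-2}$ of a signed word of length $N^{o(1)}$. The total length is $N^{1-2c+o(1)}$, and the total error is $o(1)$.
\end{proof}

\subsection{Control design}

Call an open subset of $K$ \emph{good} if all its compact subsets are reversible.

\begin{proposition}\label{prop:glue}
The union of two good sets is good.
\end{proposition}

\begin{proof}
Let $O_1,O_2$ be good, and let $E\subset O_1\cup O_2$ be compact. Choose a continuous $\lambda:K\to[0,1]$ equal to $0$ on $E\setminus O_2$ and to $1$ on $E\setminus O_1$. Define subsets of $E$ by
\[
 A_1=\{\lambda\le\tfrac13\}\subset E_1=\{\lambda\le\tfrac23\},\qquad
 A_2=\{\lambda\ge\tfrac23\}\subset E_2=\{\lambda\ge\tfrac13\}.
\]
Then $E_1$ and $E_2$ are reversible, and $E=A_1\cup E_2=E_1\cup A_2$.

Let $N\to\infty$ as in Proposition~\ref{prop:compress}. Call a word \emph{short} if its length is $N^{o(1)}$. Write $\approx$ for equality up to $N^{-3+o(1)}$.

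For $l=1,2$, choose short positive words $a_j^{(l)}\approx g_j^{-1}$ on $E_l$. For a signed word $w$, let $w^{(l)}$ be the positive word obtained by replacing each $g_j^{-1}$ by $a_j^{(l)}$. Put $x_j=g_ja_j^{(1)}$, so that $x_j\approx\I$ on $E_1$. The value of $w^{(1)}$ is exactly that of $w$ with $x_j$ inserted after each letter $g_j^{-1}$.

\emph{Step 1: quotients of positive words.} Let $u$ be a short signed word with $u\approx\I$ on $A_1$. We construct short positive words $P_u,P_u'$ with
\begin{equation}\label{eq:quotient}
 P_u\approx\I\ \text{ on }E_2,\qquad P'_u\approx P_uu\ \text{ on }E.
\end{equation}
Let $v_s$ be the successive prefixes of $u$ that end in an inverse letter $g_{j_s}^{-1}$. Then $u^{(1)}=\bigl(\prod_sv_sx_{j_s}v_s^{-1}\bigr)u$. Consider the short positive words
\[
 B=\prod_sv_s^{(2)}\,x_{j_s}\,(v_s^{-1})^{(2)},\qquad
 B'=\Bigl(\prod_sv_s^{(2)}\,(v_s^{-1})^{(2)}\Bigr)u^{(1)}.
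\]
On $A_1$ we have $x_j\approx u^{(1)}\approx u\approx\I$, so $B'\approx Bu$. On $E_2$ we have $B\approx u^{(1)}u^{-1}$ and $B'\approx u^{(1)}$, so again $B'\approx Bu$. Thus $P_u=(B^{-1})^{(2)}B$ and $P_u'=(B^{-1})^{(2)}B'$ satisfy \eqref{eq:quotient}.

\emph{Step 2: localized pulses.} There are short signed words $\tilde g_j$ with
\[
 \tilde g_j\approx\I\ \text{ on }A_1,\qquad\tilde g_j\approx g_j\ \text{ on }A_2.
\]
Indeed, let $\sigma$ be a fixed signed word close enough to $e^{\lambda X_0}$ that $\Ad\sigma(A_1)$ and $\Ad\sigma(A_2)$ are disjoint. Let $\chi$ be a smooth function equal to $0$ on the first set and to $1$ on the second. Replace each factor $z$ in \eqref{eq:pieces} by $\exp(\chi(\Ad\sigma)\log z)$, and apply Lemma~\ref{lem:smooth}.

Put $\mathcal H=\{\I\}\cup\{\tilde g_j^{\pm1},x_j^{\pm1}:1\le j\le m\}$. Every element of $\mathcal H$ is $\approx\I$ on $A_1$.

\emph{Step 3: a common unwanted evolution.} For $V\in\mathsf W$, choose short positive words $V_\pm\approx V^{\pm1}$ on $E_1$. Apply Step 1 to the finitely many words
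\[
 u=V_+^{-1}hV_-^{-1},\qquad V\in\mathsf W,\ h\in\mathcal H.
\]
Let $\gamma$ be the product of all the $P_u$. It is short, and $\gamma\approx\I$ on $E_2$.

Since $E=A_1\cup E_2$, a map that is $\approx\I$ on $A_1$ commutes approximately on $E$ with one that is $\approx\I$ on $E_2$. So replacing the factor $P_u$ of $\gamma$ by $P_u'$ gives a positive word $\gamma_u\approx\gamma u$. Therefore, on $E$,
\[
 V_+\gamma_uV_-\approx V_+\gamma V_+^{-1}h\approx V\gamma V^{-1}h.
\]
The last relation holds on $E_1$ because $V_+\approx V$, and on $E_2$ because $\gamma\approx\I$.

Multiply $N$ of these positive words, using the elements $V_l$ of Proposition~\ref{prop:compress}. Checking on $A_1$ and on $E_2$ separately, we find that, for all $h_1,\dots,h_N\in\mathcal H$,
\begin{equation}\label{eq:slots}
 \Psi_N(\gamma)h_1\cdots h_N\ \text{ is within $o(1)$ on $E$ of a positive word.}
\end{equation}

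\emph{Step 4: cancellation.} By Proposition~\ref{prop:compress}, $\Psi_N(\gamma)=w+o(1)$ for a signed word $w$ of length $O(N^{1-c})$. Fix $j$, and put
\[
 v=g_j^{-1}w^{-1},\qquad\Omega=w^{-1}\bigl(v^{(1)}\bigr)^{-1}g_j^{-1}.
\]
Then $g_j^{-1}=v^{(1)}w\,\Omega$. Regard $\Omega$ as a word in the symbols $g_l^{\pm1}$ and $x_l^{\pm1}$. Its length is $O(N^{1-c})$, which is at most $N$ for large $N$. It reduces to the empty word when the symbols $x_l^{\pm1}$ are deleted.

Let $\tilde\Omega$ be obtained from $\Omega$ by replacing each symbol $g_l$ by $\tilde g_l$, leaving the $x_l$ unchanged. On $A_2$ we have $\tilde\Omega=\Omega+o(1)$. On $E_1$ both words equal $\I+o(1)$, because $x_l\approx\I$ there. Hence, on $E$,
\[
 g_j^{-1}=v^{(1)}\,\Psi_N(\gamma)\,\tilde\Omega+o(1).
\]
The word $v^{(1)}$ is positive, and $\tilde\Omega$ is a product of at most $N$ elements of $\mathcal H$. By \eqref{eq:slots}, $g_j^{-1}$ is within $o(1)$ on $E$ of a positive word. Lemma~\ref{lem:local} shows that $E$ is reversible.
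\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A null-homotopic map can take any prescribed values at one or two points, so (P) is necessary.

Assume (P). By Lemma~\ref{lem:local}, finitely many good sets cover $K$. By Proposition~\ref{prop:glue}, $K$ is reversible, which is the second assertion. Every signed word is then a uniform limit of positive words. Proposition~\ref{prop:signed} gives the first assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:length}]
All continuous maps on a cube are null-homotopic. The frame $S(\theta)$ is now smooth, so we may work with the conjugated pulses and the targets $S^{-1}FS$.

The map $\theta\mapsto(\Ad g_j(\theta))_j$ is injective by (P) and an immersion by (I). So each coordinate $\theta_l$ is a smooth function of the $\Ad g_j$. By Lemma~\ref{lem:smooth} and Theorem~\ref{thm:main}, every constant and every carrier $\exp(\theta_lY)$ is within $\epsilon$ of a positive word of length $\epsilon^{-o(1)}$.

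For a large fixed $J$, write
\[
 F(\theta)=F(0)\prod_{l=1}^JF\bigl(\tfrac{l-1}J\theta\bigr)^{-1}F\bigl(\tfrac lJ\theta\bigr).
\]
Each factor of the product has a logarithm bounded in $C^r$, which extends to a periodic function. Lemma~\ref{lem:fourier}(b) gives a circuit of size $\epsilon^{-d/r-o(1)}$. Replacing its factors by positive words gives the upper bound.

For the lower bound, take $h=C\epsilon^{1/r}$. Let $f$ be a sum, with arbitrary signs, of about $h^{-d}$ disjoint bumps of width $h$ and height a small multiple of $h^r$. The maps $e^{fX_0}$ are admissible targets. For suitable $C$, their mutual distances exceed $2\epsilon$. There are at least $\exp(\epsilon^{-d/r}/C')$ of them, and at most $(m+1)^L$ positive words of length at most $L$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lie}]
We check that the Lie algebra conditions are equivalent to (P), by a classical argument; compare \cite{Kuranishi}. Let $\mathfrak k$ be $\g$ or $\g\oplus\g$, and let $Y_j\in\mathfrak k$ be the exponents in \eqref{pulses}. Then $\|\Ad e^{Y_j}-1\|<1/4$, and $\operatorname{ad}Y_j$ is the principal logarithm of $\Ad e^{Y_j}$.

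Suppose that the $Y_j$ generate $\mathfrak k$. Let $\mathfrak h$ be the Lie algebra of the closed group generated by the $e^{Y_j}$. It is invariant under each $\operatorname{ad}Y_j$, so it is an ideal. The group acts on the complementary ideal $\mathfrak h^\perp$ through a finite group. By Lemma~\ref{lem:frob}, the generators of this finite group commute. So $\mathfrak h^\perp$ is abelian, and hence zero.

Conversely, suppose that the $e^{Y_j}$ generate a dense subgroup. The Lie algebra generated by the $Y_j$ is then invariant under the whole group, so it is an ideal. Ideals of $\mathfrak k$ correspond to closed subgroups, so this ideal is $\mathfrak k$.
\end{proof}

\section{EXAMPLES}\label{sect:examples}

Take $n=2$ and two control values, with $H(\theta,u_j)=h_j(\theta)\cdot\sigma$ and $h_j(\theta)\in\R^3$. Assume that $\tau|h_j|<1/8$.

A proper subalgebra of $\g\oplus\g$ that projects onto both factors is the graph of a rotation. So, by Corollary~\ref{cor:lie}, every null-homotopic target can be approached exactly when $h_1,h_2$ are everywhere linearly independent and their Gram matrix determines $\theta$. For smooth families, (I) holds if the Gram matrix is also an immersion.

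The first example is the system of \cite{LC},
\[
 H=\omega(u\sigma_x+v\sigma_y),\qquad\omega\in[\omega_0,\omega_1]\subset(0,\infty),
\]
restricted to the two values $(u,v)=(1,0)$ and $(0,1)$. The Gram matrix is $\omega^2$ times the identity, so (P) and (I) hold. For every $\delta>0$, each smooth target is reached within $\epsilon$ in time $O(\epsilon^{-\delta})$. The error estimate of \cite{LC} gives time $\epsilon^{-1-o(1)}$, and uses controls of both signs and of arbitrarily small amplitude.

The second example has a drift, three parameters and one on--off control:
\[
 H=\Delta\sigma_z+(\nu+\omega u)\sigma_x,\qquad u\in\{0,1\}.
\]
Here $(\Delta,\nu,\omega)$ ranges over a compact box on which $\Delta,\omega>0$. The Gram matrix is equivalent to the triple $(\Delta^2+\nu^2,\nu\omega,\omega^2)$, which is an injective immersion. So one binary sequence approaches any continuous target, even when $\omega$ is much smaller than the spread of $\Delta$. For integers $r\ge2$, targets of class $C^r$ require $\epsilon^{-3/r+o(1)}$ bits in the worst case.

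\section{CONCLUSION}

For a compact continuous ensemble driven by finitely many null-homotopic pulses, approximate controllability of members and pairs implies uniform approximation of all null-homotopic targets. Under the same condition, inverse pulses cost only a polylogarithmic factor, so designs that use them carry over to systems with drift. For smooth ensembles on a cube that also satisfy (I), the number of pulses needed for $C^r$ targets, with an integer $r>d/2$, matches the counting bound up to a factor $\epsilon^{-o(1)}$.

We have not estimated the constants that depend on the ensemble, and the gluing step is likely to make them very large. The best exponent $b$ in Theorem~\ref{thm:main} and the range $r\le d/2$ in Theorem~\ref{thm:length} are not treated here.

\begin{thebibliography}{99}\small

\bibitem{LK} J.-S. Li and N. Khaneja, Control of inhomogeneous quantum ensembles, \emph{Phys. Rev. A} 73 (2006), 030302.

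\bibitem{BCR} K. Beauchard, J.-M. Coron and P. Rouchon, Controllability issues for continuous-spectrum systems and ensemble controllability of Bloch equations, \emph{Comm. Math. Phys.} 296 (2010).

\bibitem{ABS} A. Agrachev, Y. Baryshnikov and A. Sarychev, Ensemble controllability by Lie algebraic methods, \emph{ESAIM Control Optim. Calc. Var.} 22 (2016).

\bibitem{LC} R. Liang and G. Cheng, An approach to control design for two-level quantum ensemble systems, arXiv:2506.19740.

\bibitem{RABS} R. Robin, N. Augier, U. Boscain and M. Sigalotti, Ensemble qubit controllability with a single control via adiabatic and rotating wave approximations, \emph{J. Differential Equations} 318 (2022).

\bibitem{LBS} R. Liang, U. Boscain and M. Sigalotti, Ensemble control of $n$-level quantum systems with a scalar control, preprint hal-04819595.

\bibitem{LYC} G. H. Low, T. J. Yoder and I. L. Chuang, The methodology of resonant equiangular composite quantum gates, arXiv:1603.03996.

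\bibitem{Dirr} G. Dirr, Ensemble controllability of bilinear systems, \emph{Oberwolfach Rep.} 9 (2012).

\bibitem{BST} M. Belhadj, J. Salomon and G. Turinici, Ensemble controllability and discrimination of perturbed bilinear control systems on connected, simple, compact Lie groups, \emph{Eur. J. Control} 22 (2015).

\bibitem{DN} C. M. Dawson and M. A. Nielsen, The Solovay--Kitaev algorithm, \emph{Quantum Inf. Comput.} 6 (2006).

\bibitem{BG} A. Bouland and T. Giurgic\u a-Tiron, Efficient universal quantum compilation: an inverse-free Solovay--Kitaev algorithm, arXiv:2112.02040.

\bibitem{SCHL} I. Sardharwalla, T. Cubitt, A. Harrow and N. Linden, Universal refocusing of systematic quantum noise, arXiv:1602.07963.

\bibitem{FO} The power of forward-only access to unknown quantum dynamics, arXiv:2612.33389.

\bibitem{Thom} A. Thom, Convergent sequences in discrete groups, \emph{Canad. Math. Bull.} 56 (2013).

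\bibitem{PAL} Positive almost laws in every fixed unitary dimension, arXiv:2612.28531.

\bibitem{Suzuki} M. Suzuki, General theory of fractal path integrals with applications to many-body theories and statistical physics, \emph{J. Math. Phys.} 32 (1991).

\bibitem{Childs} A. M. Childs, Y. Su, M. C. Tran, N. Wiebe and S. Zhu, Theory of Trotter error with commutator scaling, \emph{Phys. Rev. X} 11 (2021), 011020.

\bibitem{Kazhdan} D. Kazhdan, On $\varepsilon$-representations, \emph{Israel J. Math.} 43 (1982).

\bibitem{CDMW} G. R. Chambers, D. Dotterrer, F. Manin and S. Weinberger, Quantitative null-cobordism, \emph{J. Amer. Math. Soc.} 31 (2018).

\bibitem{Manin} F. Manin, Plato's cave and differential forms, \emph{Geom. Topol.} 23 (2019).

\bibitem{Barrington} D. A. Barrington, Bounded-width polynomial-size branching programs recognize exactly those languages in $NC^1$, \emph{J. Comput. System Sci.} 38 (1989).

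\bibitem{Daubechies} I. Daubechies, \emph{Ten Lectures on Wavelets}, SIAM, 1992.

\bibitem{VK} L. Viola and E. Knill, Random decoupling schemes for quantum dynamical control and error suppression, \emph{Phys. Rev. Lett.} 94 (2005), 060502.

\bibitem{Kuranishi} M. Kuranishi, On everywhere dense imbedding of free groups in Lie groups, \emph{Nagoya Math. J.} 2 (1951).

\end{thebibliography}

\end{document}
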